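\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\minimize}{minimize}

\title{\LARGE\bf A Short Proof of Optimality for a Structured
Transportation Controller with Feed-Forward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Heyden, Pates and Rantzer on linear
quadratic control of transportation along a path graph. The theorem says
that for positive integer delays, positive weights on levels and production,
unpenalized flows and a finite horizon of planned disturbances, two sweeps
through the graph yield the optimal inputs. In place of dynamic programming
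we use a single sequence of prices, which can be read as the voltages in a
resistor ladder. One index in the published controller is corrected.
\end{abstract}

\section{Introduction}

This paper concerns Linear Quadratic (LQ) control of a chain of storage nodes
joined by delayed links. The Riccati equation \cite{kalman} solves such
problems, but the gain it returns typically couples every input to every
state. A common response is to impose structure on the controller from the
start, as in Quadratic Invariance \cite{RL} or System Level Synthesis
\cite{WMD}, and to accept that this may exclude the unconstrained optimum.

Heyden, Pates and Rantzer \cite{HPR} showed that no such compromise is needed
for the problem below: two sweeps of neighbor to neighbor communication
compute the unconstrained optimal inputs. Their proof first optimizes the
flows and the division of production between the nodes. It then solves a
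Riccati equation beyond the disturbance horizon, runs dynamic programming over
nodes and delay steps with an explicit cost to go, and identifies one of the
sweeps by a four part induction over the same two indices.

Our contribution is a simpler proof of the same theorem. It solves no
auxiliary optimization problem and uses neither a cost to go nor any result
from LQ theory. We write down a candidate trajectory and certify it with one
telescoping sum. Each sweep then comes from a scalar first order recursion.

\subsection{Problem Formulation}

There are $N\geq1$ nodes, and for $t\geq0$ the level in node $i$ obeys
\begin{equation}\label{eq:dyn}
z_i[t+1]=z_i[t]-u_{i-1}[t]+u_i[t-\tau_i]+v_i[t]+d_i[t].
\end{equation}
All signals are real. The flow $u_i$ leaves node $i+1$ and reaches its
downstream neighbor $i$ after $\tau_i$ steps, where
$\tau_1,\dots,\tau_{N-1}$ are positive integers. At the ends of the chain
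$u_0\equiv u_N\equiv0$. The production $v_i$ is chosen by the controller,
while the planned disturbance $d_i$ is known in advance. The initial state
consists of the levels $z_i[0]$ and the flows $u_i[t]$, $-\tau_i\leq t<0$.
For weights $q_i,r_i>0$ the problem is
\begin{equation}\label{eq:problem}
\minimize_{z,u,v}\quad
J(z,v)=\sum_{t=0}^\infty\sum_{i=1}^N\big(q_iz_i[t]^2+r_iv_i[t]^2\big)
\quad\text{subject to \eqref{eq:dyn}}.
\end{equation}

The theorem in \cite{HPR} extends the earlier work \cite{HPR18}, and a variant
for irrigation networks is deduced from it in \cite{HPR22}. More recently,
sparse implementations of LQ controllers for transportation on trees have been
obtained by factorizing matrices of shift operators \cite{AP}, and by solving
the Riccati equation of a discounted problem with unit delays and no
production \cite{HL}. To our knowledge the original argument has remained the
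only proof for the controller studied here.

We borrow several ideas. Adding the dynamics along time shifted diagonals, so
that the flows cancel, is the starting point of \cite{HPR}, and
Lemma~\ref{lem:balance} is a form of that observation. Prices were used for a
related delayed transportation problem in \cite{HPR20}. Taking the multiplier
to be affine in the state is the classical sweep method \cite{BH}. That
electrical currents minimize a quadratic cost is Thomson's principle
\cite{DS}, and \cite{VLL} gives an electrical reading of Kalman filtering.
What we add is the observation that these ideas reduce the whole theorem to one
scalar ladder. The proof relies on none of the cited results.

\subsection{Result Preview}

Let $\sigma_i=\tau_1+\dots+\tau_{i-1}$ be the travel time from node $i$ to
node~$1$. Since transportation is free, a unit of goods should have the same
price when it is sent as when it arrives. The price in node $i$ at time $t$
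should therefore depend only on $s=t+\sigma_i$. We will construct, for a finite
horizon of disturbances, one sequence $\lambda_0,\lambda_1,\dots$ such that the
entire optimal trajectory is
\[
v_i[t]=-\frac{\lambda_s}{r_i},\qquad
z_i[t+1]=\frac{\lambda_s-\lambda_{s+1}}{q_i},\qquad s=t+\sigma_i.
\]
The current inputs are then determined by the $N$ prices $\lambda_{\sigma_i}$.
One sweep collects the effect on $\lambda_{\sigma_i}$ of the data with
$s\geq\sigma_i$, and the other the effect of the data with $s<\sigma_i$.

\section{Results}

We now state the controller of \cite{HPR} and the theorem to be proved. The
disturbances are restricted exactly as in that paper.

\begin{assumption}\label{ass}
There is an integer $H\geq0$ such that $d_i[t]=0$ whenever
$t+\sigma_i>\sigma_N+H$.
\end{assumption}

Throughout we put $\tau_N=H+1$ and
\[
D_i[t]=\sum_{j=1}^i d_j[t-\sigma_j],\qquad
\alpha\parallel\beta=\frac{\alpha\beta}{\alpha+\beta}.
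\]
Empty products equal one.

\begin{theorem}[{\cite[Theorem 1]{HPR}}]\label{thm}
Let $q_i,r_i>0$, let $\tau_1,\dots,\tau_{N-1}$ be positive integers, and let
Assumption~\ref{ass} hold. Then for every initial state \eqref{eq:problem} has
exactly one minimizer. At each time $t\geq0$ its inputs are those returned by
Algorithm~\ref{alg:online} with the parameters from Algorithm~\ref{alg:par}.
\end{theorem}

The proof is given in the appendix and is motivated in
Section~\ref{sec:idea}.

\begin{algo}[Parameters]\label{alg:par}\leavevmode
\begin{enumerate}
\item Set $\gamma_1=q_1$, $\rho_1=r_1$, and for $i=2,\dots,N$ set
$\gamma_i=\gamma_{i-1}\parallel q_i$ and $\rho_i=\rho_{i-1}\parallel r_i$.

\item Set $X_N(H+2)=-\gamma_N/2+\sqrt{\gamma_N\rho_N+\gamma_N^2/4}$. For
$i=N,\dots,1$ and $l=\tau_i,\dots,1$ set
\begin{equation}\label{eq:X}
X_i(l)=\begin{cases}
\rho_i\parallel\big(X_{i+1}(1)+\gamma_i\big)&\text{if $i<N$ and $l=\tau_i$},\\
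\rho_i\parallel\big(X_i(l+1)+\gamma_i\big)&\text{otherwise}.
\end{cases}
\end{equation}
For $1\leq l\leq\tau_i$ put $p_i(l)=X_i(l)/\rho_i$ and
\[
g_i(l)=\frac{X_i(l)}{X_i(l)+\gamma_i}\quad(l\geq2),\qquad
G_i(l)=\prod_{j=2}^{l}g_i(j).
\]
If $i<N$, put
\[
g_{i+1}(1)=\frac{X_{i+1}(1)}{X_{i+1}(1)+\gamma_i},\qquad
b_i=g_{i+1}(1)G_i(\tau_i),
\]
and for $1\leq l,m\leq\tau_i$ put $P_i(1,m)=p_i(1)$ and
\begin{align}
P_i(l,m)&=(1-p_i(l))\,g_i(l)\,P_i(l-1,m)+p_i(l),&&2\leq l\leq m,\label{eq:P1}\\
P_i(l,m)&=(1-p_i(l))\,P_i(l-1,m)+p_i(l),&&l>m.\label{eq:P2}
\end{align}

\item Set $h_0=0$. For $i=1,\dots,N-1$ and $1\leq l\leq\tau_i$ set
\begin{align}
h_i&=(1-P_i(\tau_i,1))\,b_ih_{i-1}+P_i(\tau_i,\tau_i)\,g_{i+1}(1),\label{eq:h}\\
\phi_i(l)&=1-P_i(\tau_i,l)-(1-P_i(\tau_i,1))\,h_{i-1}G_i(l).\label{eq:phi}
\end{align}

\item For $i=1,\dots,N$ set
\begin{align*}
a_i&=\frac{X_i(1)}{r_i}+\frac{\gamma_i}{q_i}\Big(1-\frac{X_i(1)}{\rho_i}\Big),\\
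c_i&=-\Big(\frac{X_i(1)}{r_i}-\frac{\gamma_iX_i(1)}{q_i\rho_i}\Big)(1-h_{i-1})
+\frac{\gamma_i}{q_i}h_{i-1}.
\end{align*}
\end{enumerate}
\end{algo}

\begin{algo}[Inputs at time $t$]\label{alg:online}
For $1\leq l\leq\tau_i$ let
\[
B_i(l)=u_i[t-\tau_i+l-1]+D_i[t+\sigma_i+l-1]+\mathbf 1_{l=1}\,z_i[t].
\]
Starting from $\delta_0=0$ and $\mu_N=\sum_{l=1}^{\tau_N}G_N(l)B_N(l)$, compute
for $1\leq i<N$
\begin{align}
\delta_i&=\sum_{l=1}^{\tau_i}\phi_i(l)B_i(l)+(1-P_i(\tau_i,1))\,\delta_{i-1}
&&\text{(upstream sweep)},\label{eq:delta}\\
\mu_i&=\sum_{l=1}^{\tau_i}G_i(l)B_i(l)+b_i\,\mu_{i+1}
&&\text{(downstream sweep)}.\label{eq:mu}
\end{align}
Return
\begin{align}
v_i[t]&=-\frac{X_i(1)}{r_i}\big(\delta_{i-1}+(1-h_{i-1})\mu_i\big),\label{eq:v}\\
u_{i-1}[t]&=\Big(1-\frac{\gamma_i}{q_i}\Big)B_i(1)-a_i\delta_{i-1}+c_i\mu_i
+d_i[t]-D_i[t+\sigma_i].\label{eq:u}
\end{align}
\end{algo}

\begin{remark}\label{rem:misprint}
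In line 25 of Algorithm~1 in \cite{HPR}, the product in $\phi_i(l)$ is printed
with upper limit $l+1$. For $l=\tau_i$ this calls for $g_i(\tau_i+1)$, which is
never defined. The limit should be $l$, as in \eqref{eq:phi}, and this is also
the limit that appears in the proof of \cite[Lemma 4]{HPR}. The example in
Section~\ref{sec:idea} shows that the correction is necessary.
\hfill$\lozenge$
\end{remark}

\begin{remark}
Apart from this and from evident slips in index names, the algorithms are those
of \cite{HPR} in shorter notation. The sums in \eqref{eq:delta} and
\eqref{eq:mu} are called $\Phi_i[t]$ and $\pi_i[t]$ there. We have omitted
quantities, such as $\delta_N$, that do not affect the outputs, as well as the
instructions for passing messages. \hfill$\lozenge$
\end{remark}

\section{Proof Idea}\label{sec:idea}

Call the set of equations \eqref{eq:dyn} with $t+\sigma_i=s$ \emph{stage} $s$.
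It contains one equation for each of the nodes $1,\dots,k$, where $k=k(s)$ is
the largest index with $\sigma_k\leq s$. To this stage we attach the numbers
\begin{equation}\label{eq:data}
\bar\gamma_s=\gamma_k,\qquad\bar\rho_s=\rho_k,\qquad
w_s=u_k[s-\sigma_k-\tau_k]+D_k[s]+\mathbf 1_{s=\sigma_k}\,z_k[0].
\end{equation}
Here $w_s$ is the amount of goods that enters the stage regardless of the
control. Indeed, the flow in \eqref{eq:data} is part of the initial state if
$k<N$, and is zero if $k=N$.

Now think of each equation \eqref{eq:dyn} as the current law at a junction. A
level is a current through a resistor $q_i$ that leads to the next stage, a
production is a current drawn from ground through a resistor $r_i$, and $J$ is
the dissipated power. The flows are wires without resistance, so they merge each
stage into one junction. The resistors of a stage are then in parallel, and what
remains is the ladder in Figure~\ref{fig}. Its voltages $\lambda_s$ and currents
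$x_s$, $s\geq0$, obey the laws of Kirchhoff and Ohm,
\begin{align}
x_s&=x_{s-1}+w_s-\lambda_s/\bar\rho_s,\qquad x_{-1}=0,\label{eq:K}\\
\lambda_s-\lambda_{s+1}&=\bar\gamma_sx_s.\label{eq:O}
\end{align}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,
  res/.style={draw,fill=white,minimum height=5mm,minimum width=8mm}]
\draw (0,0)--(8.5,0);   \node at (9,0) {$\cdots$};
\draw (0,-2)--(8.5,-2); \node at (9,-2) {$\cdots$};
\foreach \s in {0,1,2}{
  \draw (3*\s,0)--(3*\s,-2);
  \node[res] at (3*\s,-1.1) {$\bar\rho_{\s}$};
  \node[res] at (3*\s+1.5,0) {$\bar\gamma_{\s}$};
  \draw[->] (3*\s,0.8) node[above]{$w_{\s}$} -- (3*\s,0.12);
  \fill (3*\s,0) circle (2pt) node[below right]{$\lambda_{\s}$};
  \draw[->] (3*\s+1.1,0.5) -- node[above]{$x_{\s}$} (3*\s+1.9,0.5);
}
\end{tikzpicture}
\caption{The ladder, with one junction per stage. The lower rail is ground.}
\label{fig}
\end{figure}

Lemmas~\ref{lem:balance} and~\ref{lem:cert} show that a decaying solution of
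these two equations gives the minimizer. The sweeps are what one gets by cutting
the ladder just before junction $\sigma_i$. The part to the right acts as a
current source $\mu_i$ in parallel with a resistor $X_i(1)$
(Lemma~\ref{lem:down}). The current across the cut is the sum of a contribution
$\delta_{i-1}$ from the sources on the left and a contribution $-h_{i-1}\mu_i$
from those on the right (Lemma~\ref{lem:up}). This picture is only motivation,
and the proofs use nothing but algebra and a limit.

As an example take $N=3$, $\tau_1=1$, $\tau_2=2$, $q_i=6$, $r_i=12$ and
$d\equiv0$. Let $z_2[0]=25$ be the only nonzero initial value. Then
$\bar\gamma=(6,3,3,2,2,\dots)$, $\bar\rho=2\bar\gamma$ and
$w=(0,25,0,0,\dots)$. Equations \eqref{eq:K} and \eqref{eq:O} are solved by
\[
\lambda=(42,\,63,\,30,\,12,\,6,\,3,\dots),\qquad
x=(-\tfrac72,\,11,\,6,\,3,\,\tfrac32,\dots),
\]
where both sequences continue by halving. The optimal production in the last
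node is thus $v_3[0]=-\lambda_3/12=-1$. Algorithm~\ref{alg:par} gives
$X_3(1)=2$, $g_2(2)=\frac{10}{21}$, $P_2(2,1)=\frac{31}{43}$, $h_1=\frac7{50}$
and $\phi_2(1)=\frac6{25}$. Hence $\delta_2=6$ and $\mu_3=0$, and \eqref{eq:v}
returns $-1$ as it should. With the misprint of Remark~\ref{rem:misprint} it
would return $-\frac{140}{129}$.

\section{Conclusions and Future Work}

We have reproved the optimality of the controller in \cite{HPR} under the
original assumptions, by showing that its two sweeps solve a resistor ladder. On
a directed tree a stage can split into several groups of nodes that are joined
by flows, which suggests replacing the ladder by a tree of resistors. We have
not worked out that case.

\appendix
\section{Appendix}

Until the last paragraph, $B_i(l)$, $\delta_i$ and $\mu_i$ denote the values in
Algorithm~\ref{alg:online} at time $t=0$. Let $T=\sigma_N+H$. By \eqref{eq:data}
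and Assumption~\ref{ass},
\begin{equation}\label{eq:wB}
w_{\sigma_i+l-1}=B_i(l)\quad(1\leq l\leq\tau_i),\qquad w_s=0\quad(s>T).
\end{equation}
For any levels and productions, define the stage totals $Z_{-1}=0$ and
\[
Z_s=\sum_{i=1}^{k(s)}z_i[s-\sigma_i+1],\qquad
V_s=\sum_{i=1}^{k(s)}v_i[s-\sigma_i],\qquad s\geq0.
\]
We first record that the dynamics constrain only these totals.

\begin{lemma}\label{lem:balance}
Let the initial state, the levels and the productions be given. There are flows
that satisfy \eqref{eq:dyn} if and only if
\begin{equation}\label{eq:balance}
Z_s=Z_{s-1}+V_s+w_s\qquad\text{for all }s\geq0.
\end{equation}
These flows are unique.
\end{lemma}

\begin{proof}
Fix $s$, let $k=k(s)$, and put $f_0=0$ and $f_i=u_i[s-\sigma_i-\tau_i]$. As
$\sigma_i=\sigma_{i-1}+\tau_{i-1}$, the equations of stage $s$ read
\[
z_i[t+1]-z_i[t]-v_i[t]-d_i[t]=f_i-f_{i-1},\qquad t=s-\sigma_i,\quad1\leq i\leq k.
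\]
The flow $f_k$ is given, whereas $f_1,\dots,f_{k-1}$ are free and occur in no
other stage. The first $k-1$ equations determine them one after another. The
last equation then holds exactly when the sum of all $k$ equations does. Since
$\sum_{i\leq k}z_i[s-\sigma_i]=Z_{s-1}+\mathbf 1_{s=\sigma_k}z_k[0]$, that sum
is \eqref{eq:balance}.
\end{proof}

The next lemma is the only place where costs are compared.

\begin{lemma}\label{lem:cert}
Suppose that $(x,\lambda)$ satisfies \eqref{eq:K} and \eqref{eq:O}, and that
$\sum_s\lambda_s^2<\infty$. Then \eqref{eq:problem} has exactly one minimizer,
and it is given by
\begin{equation}\label{eq:cand}
v_i[t]=-\frac{\lambda_s}{r_i},\qquad
z_i[t+1]=\frac{\bar\gamma_sx_s}{q_i}=\frac{\lambda_s-\lambda_{s+1}}{q_i},
\qquad s=t+\sigma_i.
\end{equation}
\end{lemma}

\begin{proof}
We have $1/\gamma_k=\sum_{i\leq k}1/q_i$ and $1/\rho_k=\sum_{i\leq k}1/r_i$.
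The totals of \eqref{eq:cand} are therefore $Z_s=x_s$ and
$V_s=-\lambda_s/\bar\rho_s$, and \eqref{eq:K} is \eqref{eq:balance}. So
\eqref{eq:cand} is feasible, and its cost is finite.

Let $(z+z',v+v')$ be any feasible pair of finite cost. Then $z'$ and $v'$ are
square summable and $z'[0]=0$. By Lemma~\ref{lem:balance} their totals satisfy
$V'_s=Z'_s-Z'_{s-1}$. The cross term in the cost converges absolutely, so we may
sum it stage by stage:
\begin{align*}
\sum_{t,i}\big(q_iz_i[t+1]z_i'[t+1]+r_iv_i[t]v_i'[t]\big)
&=\sum_{s\geq0}\big((\lambda_s-\lambda_{s+1})Z'_s-\lambda_sV'_s\big)\\
&=\sum_{s\geq0}\big(\lambda_sZ'_{s-1}-\lambda_{s+1}Z'_s\big)=0.
\end{align*}
The last sum telescopes to zero because $Z'_{-1}=0$ and
$\lambda_{s+1}Z'_s\to0$. Hence $J(z+z',v+v')=J(z,v)+J(z',v')$, which exceeds
$J(z,v)$ unless $z'$ and $v'$ vanish. The flows are unique by
Lemma~\ref{lem:balance}.
\end{proof}

To solve the ladder equations we list the parameters in order of stage. Put
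$\bar X_{\sigma_i+l-1}=X_i(l)$ for $1\leq l\leq\tau_i$, and
$\bar X_s=X_N(H+2)$ for $s>T$. The number $X_N(H+2)$ is the positive root of
$X^2+\gamma_NX=\gamma_N\rho_N$, so it is a fixed point of
$X\mapsto\rho_N\parallel(X+\gamma_N)$. Together with \eqref{eq:X} this gives
\begin{equation}\label{eq:ric}
\frac1{\bar X_s}=\frac1{\bar\rho_s}+\frac1{\bar X_{s+1}+\bar\gamma_s}
\qquad\text{for all }s\geq0.
\end{equation}
Let $\bar g_{s+1}=\bar X_{s+1}/(\bar X_{s+1}+\bar\gamma_s)$, so that
$\bar g_{\sigma_i+l-1}=g_i(l)$ whenever $g_i(l)$ is defined. Define $\bar\mu$
backwards, and then $\lambda$ and $x$ forwards from $x_{-1}=0$, by
\begin{align}
\bar\mu_s&=w_s+\bar g_{s+1}\bar\mu_{s+1},
&\bar\mu_s&=0\quad(s>T),\label{eq:back}\\
\lambda_s&=\bar X_s(x_{s-1}+\bar\mu_s),
&x_s&=x_{s-1}+w_s-\lambda_s/\bar\rho_s.\label{eq:fwd}
\end{align}
By \eqref{eq:wB}, the recursion in \eqref{eq:back} also holds for $s>T$.

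\begin{lemma}\label{lem:down}
This pair $(x,\lambda)$ meets the conditions of Lemma~\ref{lem:cert}, and
$\bar\mu_{\sigma_i}=\mu_i$ for $1\leq i\leq N$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:K} holds by construction. Equation \eqref{eq:O} follows from
\eqref{eq:ric}--\eqref{eq:fwd}, since
\begin{align*}
\lambda_{s+1}+\bar\gamma_sx_s
&=(\bar X_{s+1}+\bar\gamma_s)(x_s+\bar g_{s+1}\bar\mu_{s+1})\\
&=(\bar X_{s+1}+\bar\gamma_s)(x_{s-1}+\bar\mu_s-\lambda_s/\bar\rho_s)\\
&=(\bar X_{s+1}+\bar\gamma_s)(1/\bar X_s-1/\bar\rho_s)\lambda_s=\lambda_s.
\end{align*}
For $s>T$ we have $\lambda_s=Xx_{s-1}$ and $x_s=(1-X/\rho_N)x_{s-1}$ with
$X=X_N(H+2)$. As $0<X<\rho_N$ by \eqref{eq:ric}, $\lambda$ decays geometrically.
Finally, $\tau_i$ steps of \eqref{eq:back} from $s=\sigma_i$ give the recursion
\eqref{eq:mu} if $i<N$, and the formula for $\mu_N$ if $i=N$.
\end{proof}

It remains to recognize the upstream sweep in \eqref{eq:fwd}.

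\begin{lemma}\label{lem:up}
For $1\leq i\leq N$ we have $x_{\sigma_i-1}=\delta_{i-1}-h_{i-1}\mu_i$.
\end{lemma}

\begin{proof}
Both sides vanish for $i=1$. Assume the claim for some $i<N$, and drop the
subscript $i$ from $\tau$, $p$, $g$, $P$ and $B$. Put $y_0=x_{\sigma_i-1}$ and
\[
y_l=x_s+P(l,l)\,\bar g_{s+1}\bar\mu_{s+1},\qquad
s=\sigma_i+l-1,\quad1\leq l\leq\tau.
\]
Inserting $x_s=(1-p(l))x_{s-1}+B(l)-p(l)\bar\mu_s$ and
$\bar g_{s+1}\bar\mu_{s+1}=\bar\mu_s-B(l)$ gives
\begin{align*}
y_l&=(1-p(l))\,x_{s-1}+(P(l,l)-p(l))\,\bar\mu_s+(1-P(l,l))\,B(l)\\
&=(1-p(l))\,y_{l-1}+(1-P(l,l))\,B(l).
\end{align*}
For $l=1$ the second equality holds because $P(1,1)=p(1)$. For $l\geq2$ it is
\eqref{eq:P1} with $m=l$, combined with $P(l-1,l)=P(l-1,l-1)$. These two entries
agree since both arise from $p(1)$ by the same applications of \eqref{eq:P1}.

Rule \eqref{eq:P2} says that $1-P(l,m)=(1-p(l))(1-P(l-1,m))$ for $l>m$.
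Iterating the recursion for $y_l$ therefore yields
\[
y_\tau=(1-P(\tau,1))\,y_0+\sum_{m=1}^{\tau}(1-P(\tau,m))\,B(m).
\]
By Lemma~\ref{lem:down}, the induction hypothesis and \eqref{eq:mu},
\begin{align*}
y_\tau&=x_{\sigma_{i+1}-1}+P(\tau,\tau)\,g_{i+1}(1)\,\mu_{i+1},\\
y_0&=\delta_{i-1}-h_{i-1}\Big(\sum_{m=1}^{\tau}G_i(m)B(m)+b_i\mu_{i+1}\Big).
\end{align*}
Substitute these and solve for $x_{\sigma_{i+1}-1}$. The coefficient of
$\delta_{i-1}$ is $1-P(\tau,1)$, that of $B(m)$ is $\phi_i(m)$ by
\eqref{eq:phi}, and that of $\mu_{i+1}$ is $-h_i$ by \eqref{eq:h}. In view of
\eqref{eq:delta}, $x_{\sigma_{i+1}-1}=\delta_i-h_i\mu_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemmas~\ref{lem:cert} and~\ref{lem:down} the unique minimizer is
\eqref{eq:cand}. Let $s=\sigma_i$. Lemma~\ref{lem:up} and \eqref{eq:fwd} give
\[
x_{s-1}=\delta_{i-1}-h_{i-1}\mu_i,\qquad
\lambda_s=X_i(1)\big(\delta_{i-1}+(1-h_{i-1})\mu_i\big),
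\]
so $v_i[0]=-\lambda_s/r_i$ is \eqref{eq:v}. Also
$z_i[1]=\frac{\gamma_i}{q_i}\big(x_{s-1}+B_i(1)-\lambda_s/\rho_i\big)$, and
\eqref{eq:dyn} then gives
\begin{align*}
u_{i-1}[0]&=B_i(1)-D_i[\sigma_i]+d_i[0]+v_i[0]-z_i[1]\\
&=\Big(1-\frac{\gamma_i}{q_i}\Big)B_i(1)+d_i[0]-D_i[\sigma_i]
-\frac{\gamma_i}{q_i}x_{s-1}
-\Big(\frac1{r_i}-\frac{\gamma_i}{q_i\rho_i}\Big)\lambda_s.
\end{align*}
The last two terms add up to $-a_i\delta_{i-1}+c_i\mu_i$, which proves
\eqref{eq:u} at time zero.

For $t>0$, the part of the minimizer from time $t$ onwards solves
\eqref{eq:problem} for the state reached at time $t$ and the disturbances
$d_i[t+\cdot\,]$, since otherwise it could be improved. These disturbances
satisfy Assumption~\ref{ass} with the same $H$, so the parameters are unchanged.
Applying the result at time zero to this problem gives \eqref{eq:v} and
\eqref{eq:u} at time $t$.
\end{proof}

\begin{thebibliography}{99}

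\bibitem{kalman}
R.~E. Kalman, ``Contributions to the theory of optimal control,''
\emph{Bol. Soc. Mat. Mexicana}, vol.~5, pp.~102--119, 1960.

\bibitem{RL}
M.~Rotkowitz and S.~Lall, ``A characterization of convex problems in
decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol.~51, 2006.

\bibitem{WMD}
Y.-S. Wang, N.~Matni and J.~C. Doyle, ``A system-level approach to controller
synthesis,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.

\bibitem{HPR}
M.~Heyden, R.~Pates and A.~Rantzer, ``A structured optimal controller with
feed-forward for transportation,'' arXiv:2106.04282, 2021.

\bibitem{HPR18}
M.~Heyden, R.~Pates and A.~Rantzer, ``A structured linear quadratic controller
for transportation problems,'' in \emph{Proc. European Control Conference},
2018.

\bibitem{HPR22}
M.~Heyden, R.~Pates and A.~Rantzer, ``A structured optimal controller for
irrigation networks,'' arXiv:2203.16575, 2022.

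\bibitem{AP}
J.~Adlercreutz and R.~Pates, ``Cholesky factorisation, and intrinsically sparse
linear quadratic regulation,'' arXiv:2602.03460, 2026.

\bibitem{HL}
A.~Hansson and J.~L\"ofberg, ``Sparse feedback implementation for
sender--receiver transportation linear-quadratic control,'' arXiv:2606.23250,
2026.

\bibitem{HPR20}
M.~Heyden, R.~Pates and A.~Rantzer, ``Price based linear quadratic control under
transportation delay,'' \emph{IFAC-PapersOnLine}, vol.~53, 2020.

\bibitem{BH}
A.~E. Bryson and Y.-C. Ho, \emph{Applied Optimal Control}. Hemisphere, 1975.

\bibitem{DS}
P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric Networks}.
Mathematical Association of America, 1984.

\bibitem{VLL}
P.~O. Vontobel, D.~Lippuner and H.-A. Loeliger, ``Kalman filtering, factor
graphs and electrical networks,'' in \emph{Proc. Int. Symp. Mathematical Theory
of Networks and Systems}, 2002.

\end{thebibliography}
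\end{document}
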